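# EXACTLY CALI­BRATED VERSIONS OF DIRICHLET PROCESS POSTERIORS FOR BOUNDED ESTIMABLE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent, with values in $[0,1]$ and a common mean in $(0,1)$. From the reciprocal of the transform that describes the mean of a Dirichlet process we build an explicit randomized statistic that is exactly uniform at the true mean, for every $n$ and all underlying distributions. It gives confidence intervals whose coverage equals the nominal level. For nondegenerate i.i.d. data the statistic is within $O(n^{-1/2})$ of the Dirichlet posterior distribution function, outside an event of exponentially small probability, and the equal-tailed intervals have the length of Student's intervals up to $o(1/n)$. Exact calibration extends to every estimable parameter with a bounded kernel, in any number of samples. When the kernel is nondegenerate and the sample sizes are comparable, so does first-order agreement with the posterior. As a consequence, we characterize the functionals for which exact, strictly unbiased inference is possible.

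## 1. Introduction and summary

Let $P$ be Ferguson's (1973) Dirichlet process on $[0,1]$ with parameter $\alpha$, and let $G(x;\alpha)$ be the distribution function (df) of $\int \xi\,dP(\xi)$. Hannum, Hollander and Langberg (1981) proved that

$$G(x;\alpha)=\Pr\{T^x\le 0\},\qquad E e^{-sT^x}=\exp\Big\{-\int\ln[1+s(\xi-x)]\,d\alpha(\xi)\Big\}\tag{1.1}$$

for imaginary $s$. Here $T^x$ is the integral of $\xi-x$ against a gamma process with shape measure $\alpha$. Cifarelli and Regazzini (1990) later gave explicit formulas for $G$.

The statistical use of this df is to set limits for an unknown mean $\mu$. Given a sample $X_1,\dots,X_n$, put $\alpha_n=\sum\delta_{X_i}$. The posterior df of the mean is $G(\cdot\,;\alpha+\alpha_n)$, and the case $\alpha=0$ is Rubin's (1981) Bayesian bootstrap. The posterior quantiles are approximate confidence limits (Lo, 1987). We call a limit *exact* if its coverage is equal to the nominal level under every admissible distribution, and *conservative* if its coverage is at least nominal. Posterior quantiles would be exact if $G(\mu;\alpha+\alpha_n)$ were uniformly distributed. Binary data show that it is not, and that any exact procedure must be randomized. We ask whether a small correction of the posterior can be exact for all distributions at once.

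Exact limits are classical for binary data (Stevens, 1950). They carry over to $[0,1]$ if each observation is first rounded at random to 0 or 1; see Schlag (2008). Rounding replaces the variance $\sigma^2$ by $\mu(1-\mu)$, so its loss of efficiency is unbounded. Romano and Wolf (2000) constructed intervals that are efficient and conservative. The strongest result of that kind comes from the Dirichlet process. Gaffke (2005) conjectured, and Vlassis and Thomas (2026) proved, that $G(\mu;\delta_0+\alpha_n)$ is stochastically at least uniform. Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) showed that the resulting interval is first-order efficient, also on the large deviation scale, and they gave deterministic and randomized improvements of the test. These procedures remain conservative. For binary data Gaffke's interval is the Clopper–Pearson interval, which pays for this with an extra length $1/n$ (Thulin, 2014). We know of no earlier procedure that is both exact and efficient.

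Our contributions are:

(i) In Theorem 2.3 we give an explicit statistic $U(x)$, nondecreasing in $x$ and using one auxiliary uniform variable, such that

$$\Pr\{U(\mu)\le p\}=p,\qquad 0\le p\le 1,\tag{1.2}$$

whenever the $X_i$ are independent, lie in $[0,1]$ and have mean $\mu\in(0,1)$. Inverting it gives exact intervals and an exactly median-unbiased estimator (Corollary 2.4).

(ii) In Theorem 3.2 we show, for nondegenerate i.i.d. data, that $U(\mu)$ lies between two Bayesian bootstrap df's, except with probability $2e^{-n\sigma^2/8}$. Each of the two is obtained by moving a single observation.

(iii) In Theorem 3.3 we expand the exact limits to order $1/n$, for the same data. The equal-tailed interval has the normal-theory length up to $o(1/n)$. The test also attains the optimal large deviation exponent (Theorem 3.5).

(iv) In Theorem 4.1 we obtain exact limits for every estimable parameter with a bounded kernel, in any number of samples. For nondegenerate kernels and comparable sample sizes they agree to first order with the posterior. This covers the variance and the difference of means of bounded data, and the Mann–Whitney parameter and Kendall's tau for arbitrary data. Theorem 4.3 gives exact analogues of Hotelling's test for vector parameters.

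(v) In Corollary 4.2 we show that a functional $\theta$ admits an exact, strictly unbiased test at the value $x$ if and only if $\theta-x$ has the sign of a bounded estimable parameter. This is a frequentist counterpart of (1.1). The correlation coefficient, for instance, admits such a test at $x=0$ and at no other $x$ in $(-1,1)$.

Several ingredients are known. Hoeffding (1977) showed that the symmetric unbiased estimators of zero under a mean constraint have the form $\sum(X_i-\mu)g_i$, with $g_i$ free of $X_i$. Our task is to choose the $g_i$ so that $p$ plus this sum lies in $[0,1]$ for every sample and is nearly an indicator. The choice is modelled on the solution of Stein's (1972) equation, with the Gaussian kernel replaced by the reciprocal of the transform in (1.1). The integral of this reciprocal over $s>0$ is, up to a constant, Kaplan's (1987) statistic. Boundedness cannot simply be dropped (Bahadur and Savage, 1956).

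## 2. An exact pivot for the mean

Let $X_1,\dots,X_n\in[0,1]$ and $x\in(0,1)$. Put

$$Y_i=X_i-x,\qquad s_-=-\frac1{1-x},\qquad s_+=\frac1x,$$

$$Q(s)=\prod_{j=1}^n(1+sY_j),\qquad Q_i(s)=\prod_{j\ne i}(1+sY_j).$$

Thus $1/Q$ is the transform in (1.1) for the parameter $\alpha_n$. Every factor is positive on $(s_-,s_+)$. Let

$$A_i=\int_{s_-}^0Q_i(s)\,ds,\qquad B_i=\int_0^{s_+}Q_i(s)\,ds,\qquad K_i=\frac{A_i}{A_i+B_i},$$

and define $A$, $B$, $K$ in the same way from $Q$. For $0\le p\le1$ define

$$H(p,x)=p+\sum_{i=1}^nY_i\min\{(1-p)A_i,\;pB_i\}.\tag{2.1}$$

We begin with two lemmas showing that, for every sample, $H$ is a df in $p$ and is monotone in $x$. Write

$$D=(1-p)A-pB,\qquad D_i=(1-p)A_i-pB_i=(A_i+B_i)(K_i-p),$$

$$C_i=(1-p)\int_{s_-}^0|s|Q_i(s)\,ds+p\int_0^{s_+}sQ_i(s)\,ds>0,$$

and $a^{\pm}=\max(\pm a,0)$.

**LEMMA 2.1.** *For every sample and every $x$, the function $H(\cdot,x)$ is a continuous df on $[0,1]$ with $H(0,x)=0$. Moreover*

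$$H(p,x)=pQ(s_+)-\sum_iY_iD_i^-,\tag{2.2}$$

$$1-H(p,x)=(1-p)Q(s_-)+\sum_iY_iD_i^+.\tag{2.3}$$

**PROOF.** Since $\sum Y_iQ_i=Q'$ and $Q(0)=1$,

$$\sum_iY_iA_i=1-Q(s_-),\qquad \sum_iY_iB_i=Q(s_+)-1.$$

The minimum in (2.1) equals both $pB_i-D_i^-$ and $(1-p)A_i-D_i^+$. This gives (2.2) and (2.3). Next, $Q=Q_i+sY_iQ_i$ yields

$$D_i=D+Y_iC_i.\tag{2.4}$$

The function $H(\cdot,x)$ is continuous, with values 0 and 1 at the endpoints. The quantities $D$ and $D_i$ decrease in $p$, and $D$ changes sign at $p=K$.

Suppose $p\le K$, so that $D\ge0$. By (2.4), $D_i^-=0$ unless $Y_i<0$. Hence every term of (2.2) is nondecreasing in $p$ on $[0,K]$.

Suppose $p\ge K$. By (2.4), $D_i^+=0$ unless $Y_i>0$. Hence every term of (2.3) is nonincreasing in $p$ on $[K,1]$. □

**LEMMA 2.2.** *For every sample and every $p$, the function $H(p,\cdot)$ is continuous and nonincreasing on $(0,1)$.*

**PROOF.** Continuity is clear. Let $Q_{ij}$ be the product with the factors $i$ and $j$ omitted. Summing $Q_i=(1+sY_j)Q_{ij}$ over $j\neq i$ gives $\sum_{j\ne i}Q_{ij}=(n-1)Q_i-sQ_i'$. Therefore

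$$\partial_xQ_i=-s\sum_{j\ne i}Q_{ij}=(s^2Q_i)'-(n+1)sQ_i .$$

Also $ds_\pm/dx=-s_\pm^2$. When $A_i$ and $B_i$ are differentiated, the terms from the moving endpoints therefore cancel the integrals of $(s^2Q_i)'$. We obtain

$$\partial_xD_i=(n+1)C_i .$$

The same computation for $Q$ shows that $D$ increases in $x$. Using (2.4),

$$\partial_x(Y_iD_i)=-D_i+(n+1)Y_iC_i=nY_iC_i-D.\tag{2.5}$$

Consider the interval of $x$ on which $D\ge0$. Wherever $D_i<0$ we have $Y_i<0$, so (2.5) is negative. Thus the continuous function $-Y_iD_i^-$ is nonnegative and has a negative derivative wherever it is nonzero. It is therefore nonincreasing. So is $Q(s_+)=\prod(X_j/x)$, and (2.2) gives the claim on this interval.

Now consider the interval on which $D\le0$. Wherever $D_i>0$ we have $Y_i>0$, so (2.5) is positive. Hence $Y_iD_i^+$ is nondecreasing. So is $Q(s_-)=\prod[(1-X_j)/(1-x)]$, and (2.3) completes the proof. □

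Let $V$ be uniform on $(0,1)$ and independent of the sample. Define

$$U(x)=\inf\{p:\ H(p,x)\ge V\},\qquad L_p=\sup\{x\in(0,1):\ H(p,x)\ge V\},$$

with $\sup\emptyset=0$. By the two lemmas, $U(x)$ is nondecreasing in $x$, $L_p$ is nondecreasing in $p$, and

$$\{U(x)\le p\}=\{V\le H(p,x)\}=\{L_p\ge x\},\qquad 0<x<1.\tag{2.6}$$

**THEOREM 2.3.** *Let $n\ge1$, and let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, with values in $[0,1]$ and common mean $\mu$. Then for all $x,p\in(0,1)$,*

$$\operatorname{sign}\big(\Pr\{U(x)\le p\}-p\big)=\operatorname{sign}(\mu-x),\tag{2.7}$$

*where $\operatorname{sign}0=0$. In particular, if $0<\mu<1$ then $U(\mu)$ is uniformly distributed on $[0,1]$.*

**PROOF.** By (2.6) and Lemma 2.1, $\Pr\{U(x)\le p\}=EH(p,x)$. Since $A_i$ and $B_i$ do not involve $X_i$,

$$EH(p,x)=p+(\mu-x)\sum_iE\min\{(1-p)A_i,\;pB_i\}.$$

Each expectation in the sum is positive and finite. □

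**COROLLARY 2.4.** *Under the assumptions of Theorem 2.3, with $0<\mu<1$ and $0<p<q<1$,*

$$\Pr\{L_p\le\mu\le L_q\}=q-p,\qquad \Pr\{L_{1/2}>\mu\}=\Pr\{L_{1/2}<\mu\}=\tfrac12 .$$

**PROOF.** The function $\Pr\{L_p\ge x\}=EH(p,x)$ is continuous in $x$ and equals $p$ at $x=\mu$. □

Binary data give a simple illustration. Suppose the sample consists of $j$ ones and $n-j$ zeros, $0<j<n$, and let $N$ be binomial with parameters $n$ and $x$. The substitution $\beta=x+sx(1-x)$ turns $A_i$ and $B_i$ into incomplete beta integrals. We find $K_i=\Pr\{N\ge j\}$ when $X_i=1$ and $K_i=\Pr\{N>j\}$ when $X_i=0$. Also $Q(s_\pm)=0$. Hence

$$U(x)=\Pr\{N>j\}+V\Pr\{N=j\},$$

which is Stevens's pivot.

## 3. Comparison with the Dirichlet process, and accuracy

We first relate the ratio $K$, which is built from $Q$, to the df $G$, which is built from $1/Q$.

**LEMMA 3.1.** *For every sample of size $n\ge0$ and every $x\in(0,1)$,*

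$$G(x;\delta_1+\alpha_n)\le K\le G(x;\delta_0+\alpha_n).$$

**PROOF.** The reflection $\xi\mapsto1-\xi$ exchanges the two inequalities, so we prove the second. By continuity we may assume that the $X_j$ are distinct, lie in $(0,1)$ and differ from $x$. Put $Y_0=-x$. By (1.1),

$$G(x;\delta_0+\alpha_n)=\Pr\Big\{\sum_{j=0}^nY_jE_j\le0\Big\},$$

where the $E_j$ are independent unit exponential variables. If no $Y_j$ is positive, this equals 1 and there is nothing to prove.

Otherwise, expand the transform in partial fractions:

$$\prod_{j=0}^n(1+sY_j)^{-1}=\sum_{j=0}^n\frac{\ell_j}{1+sY_j},\qquad \ell_j=\prod_{k\ne j}\frac{Y_j}{Y_j-Y_k}.$$

Thus $G(x;\delta_0+\alpha_n)$ is the sum of the $\ell_j$ with $Y_j<0$. Now $\ell_j$ is the value at 0 of the $j$th Lagrange polynomial for the nodes $-1/Y_0,\dots,-1/Y_n$. Hence $G(x;\delta_0+\alpha_n)=\Pi(0)$, where $\Pi$ is the polynomial of degree at most $n$ that equals 0 at the negative nodes and 1 at the positive nodes.

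Write the nodes as

$$-u_c<\dots<-u_1<0<v_0<v_1<\dots<v_d,\qquad c+d=n,$$

where $-u_1<s_-$ and $v_0=s_+$. By Rolle's theorem $\Pi'$ has a zero $-u_j'\in(-u_{j+1},-u_j)$ for $1\le j<c$, and a zero $v_j'\in(v_{j-1},v_j)$ for $1\le j\le d$. These $n-1$ points are all its zeros. On $(-u_1,s_+)$ the derivative $\Pi'$ is therefore positive, and $\Pi'/Q$ is a positive multiple of

$$\frac1{u_c+s}\prod_{j=1}^{c-1}\frac{u_j'+s}{u_j+s}\prod_{j=1}^d\frac{v_j'-s}{v_j-s}.$$

Every factor here is positive and decreasing in $s$. With $\kappa=\Pi'(0)$ it follows that

$$\Pi(0)=\int_{-u_1}^0\Pi'\ge\kappa A,\qquad 1-\Pi(0)=\int_0^{s_+}\Pi'\le\kappa B .$$

Hence $\Pi(0)\ge A/(A+B)$. □

Let $\overline G(x)$ be the value of $G(x;\alpha_n)$ after a largest observation has been moved to 0. Let $\underline G(x)$ be its value after a smallest observation has been moved to 1.

**THEOREM 3.2.** *Let the $X_i$ be i.i.d. on $[0,1]$ with mean $\mu\in(0,1)$ and variance $\sigma^2$, and let $x\in(0,1)$.*

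(i) *The inequalities*

$$\underline G(x)\le U(x)\le\overline G(x)\tag{3.1}$$

*fail with probability at most*

$$e^{-n\sigma^2/8}\Big[\Big(\frac{\mu}{x}\Big)^{n/2}+\Big(\frac{1-\mu}{1-x}\Big)^{n/2}\Big].\tag{3.2}$$

(ii) *If (3.1) holds and $\sum Y_i^2>2$, then for every finite measure $\alpha$ on $[0,1]$, including $\alpha=0$,*

$$|U(x)-G(x;\alpha+\alpha_n)|\le\frac{4+\alpha[0,1]}{(\sum Y_i^2-2)^{1/2}}.$$

**PROOF.** (i) Apply Lemma 3.1 to the sample with $X_i$ omitted. Since $G$ decreases when an atom of its parameter moves to the right, $\underline G\le K_i\le\overline G$ for all $i$. At $p=\underline G$ every $D_i$ is nonnegative, so $H\le Q(s_+)$ by (2.2). At $p=\overline G$ every $D_i$ is nonpositive, so $1-H\le Q(s_-)$ by (2.3). Since $\min(1,a)\le a^{1/2}$, the probability that (3.1) fails is at most $EQ(s_+)^{1/2}+EQ(s_-)^{1/2}$.

For $\xi\in[0,1]$,

$$\Big(\frac\xi\mu\Big)^{1/2}=1+\frac{\xi-\mu}{2\mu}-\frac{(\xi^{1/2}-\mu^{1/2})^2}{2\mu}\le1+\frac{\xi-\mu}{2\mu}-\frac{(\xi-\mu)^2}{8}.$$

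Thus $EQ(s_+)^{1/2}\le(\mu/x)^{n/2}(1-\sigma^2/8)^n$. The other term is bounded by reflection.

(ii) Let $T_0=\sum Y_iE_i$, the sum omitting one largest and one smallest observation. Its density is log-concave and its variance is at least $\sum Y_i^2-2$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). For any $R$ independent of $T_0$ we therefore have

$$|\Pr\{T_0+R\le0\}-\Pr\{T_0\le0\}|\le E|R|\Big(\sum Y_i^2-2\Big)^{-1/2}.$$

By (1.1), each of $\underline G(x)$, $\overline G(x)$ and $G(x;\alpha+\alpha_n)$ has the form $\Pr\{T_0+R\le0\}$. The corresponding values of $E|R|$ are at most $2$, $2$ and $2+\alpha[0,1]$. □

At $x=\mu$ the bound (3.2) is $2e^{-n\sigma^2/8}$. If $\sigma>0$, then also $\sum Y_i^2\ge n\sigma^2/2$ outside an event of exponentially small probability. So every Dirichlet posterior df, evaluated at the true mean, is within $O(n^{-1/2})$ of the exact pivot outside such an event.

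We next expand the limits themselves. Let the $X_i$ be i.i.d. with $\sigma>0$ and third central moment $m_3$. Put $S^2=n^{-1}\sum(X_i-\bar X)^2$ and $z_p=\Phi^{-1}(p)$, where $\Phi$ is the standard normal df.

Let $\Psi$ be the zero-bias df of $Y=X_1-\mu$ (Goldstein and Reinert, 1997). It has density $\sigma^{-2}E[Y;Y>w]$ and mean $m_3/(2\sigma^2)$, and

$$E[Yf(Y)]=\sigma^2\int f'\,d\Psi\tag{3.3}$$

for Lipschitz $f$. The density is positive throughout the interior of the convex hull of the support of $Y$, and zero outside that hull. So $\Psi^{-1}$ is well defined on $(0,1)$.

**THEOREM 3.3.** *Let the $X_i$ be i.i.d. on $[0,1]$ with $\sigma>0$, and use the same $V$ for all $n$. For each $p\in(0,1)$, almost surely,*

$$L_p=\bar X+\frac{z_pS}{n^{1/2}}+\frac1n\Big\{\frac{(z_p^2+2)m_3}{3\sigma^2}-\Psi^{-1}(V)\Big\}+o\Big(\frac1n\Big).\tag{3.4}$$

**PROOF.** Fix a sample sequence whose empirical distributions converge weakly to the law of $X_1$. Write $z=z_p$, $c=(z^2+2)m_3/(3\sigma^2)$ and $\varepsilon=n^{-1/2}$. Fix $y\in R$ and take

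$$x=x_n=\bar X+tS\varepsilon,\qquad t=z+\varepsilon(c+y)/S .$$

We shall show that

$$H(p,x_n)\to\Psi(-y).\tag{3.5}$$

By (2.6), this implies that eventually $L_p\ge x_n$ if $y<-\Psi^{-1}(V)$, and $L_p<x_n$ if $y>-\Psi^{-1}(V)$. That is (3.4).

Substitute $s=u\varepsilon/S$. Then $\sum sY_i=-ut$ and $\sum(sY_i)^2=u^2(1+t^2\varepsilon^2)$. Since $x_n\to\mu\in(0,1)$, the numbers $sY_i$ with $s\in(s_-,s_+)$ stay in a fixed interval $(-1,b]$. On that interval $\ln(1+v)\le v-c_0v^2$ for some $c_0>0$. Hence there are positive constants $c_1,c_2$ such that, for large $n$,

$$Q(s)\le e^{c_1|u|-c_2u^2},\qquad Q_i(s)\le e^{c_1|u|-c_2u^2},\qquad s_-\le s\le s_+ .\tag{3.6}$$

In particular $Q(s_+)\to0$. Let $\gamma_n$ be the sample skewness, so that $\gamma_n\to m_3/\sigma^3$. For $|u|\le n^{1/20}$, Taylor's formula gives

$$Q(s)=e^{-ut-u^2/2}\{1+\varepsilon\gamma_nu^3/3+O(\varepsilon^2(1+u^6))\}.\tag{3.7}$$

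Let $\chi(u)=1-p$ for $u<0$ and $\chi(u)=-p$ for $u>0$, and put

$$\Delta(t)=\int\chi(u)e^{-ut-u^2/2}\,du=\frac{\Phi(t)-p}{\Phi'(t)}.$$

Then $\Delta'=1+t\Delta$, so $\Delta(z)=0$, $\Delta'(z)=1$ and $\Delta'''(z)=z^2+2$. By (3.6) and (3.7),

$$\frac S\varepsilon D=\Delta(t)-\frac{\varepsilon\gamma_n}3\Delta'''(t)+O(\varepsilon^2)=\frac{\varepsilon y}{\sigma}+o(\varepsilon).$$

Thus $n\sigma^2D\to y$.

Next, $Q_i/Q\to1$ uniformly in $i$ for bounded $u$. By (3.6) and dominated convergence,

$$n\sigma^2C_i\to\int|u\chi(u)|e^{-uz-u^2/2}\,du=\Delta'(z)=1,$$

uniformly in $i$. It follows from (2.4) that $n\sigma^2D_i=y+X_i-\mu+o(1)$, uniformly in $i$. Now (2.2) gives

$$H(p,x_n)\to\sigma^{-2}E[Y\min(y+Y,0)].$$

By (3.3) this limit is $\Psi(-y)$, which proves (3.5). □

**COROLLARY 3.4.** *Under the assumptions of Theorem 3.3, let $0<p<\frac12$. The interval $[L_p,L_{1-p}]$ has coverage exactly $1-2p$ for every $n$, and its length is almost surely*

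$$2z_{1-p}\,S\,n^{-1/2}+o(1/n).$$

**PROOF.** Apply Corollary 2.4, and note that the term of order $1/n$ in (3.4) is the same for $p$ and $1-p$. □

The average over $V$ of the term in braces in (3.4) is $(2z_p^2+1)m_3/(6\sigma^2)$. This is the classical Cornish–Fisher correction for the Studentized mean (Hall, 1988).

**THEOREM 3.5.** *Let the $X_i$ be i.i.d. on $[0,1]$ with law $F$ and mean $\mu>x$, where $0<x<1$, and use the same $V$ for all $n$. Then almost surely*

$$\limsup_{n\to\infty}\frac1n\ln U(x)\le-I,\qquad I=\sup_{0<s<s_+}E\ln[1+s(X_1-x)].$$

**PROOF.** Eventually $\sum_{j\ne i}Y_j\ge0$ for all $i$. Then $Q_i\le1$ on $[s_-,0]$, so $A_i\le1/(1-x)$.

Fix $s\in(0,s_+)$. For $s'\in[(1-1/n)s,s]$ we have $1+s'Y_j\ge(1-1/n)(1+sY_j)$. Also $1+sY_i\le1/x$. Hence $B_i\ge sxQ(s)/(en)$, and

$$\max_iK_i\le\frac{en}{sx(1-x)Q(s)}.$$

By (2.3), $H(\max K_i,x)\ge1-Q(s_-)$. Since $Q(s_-)\le\exp(s_-\sum Y_j)\to0$, eventually $U(x)\le\max K_i$. Apply the strong law to $\ln Q(s)$ for rational $s$. □

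The number $I$ is the least Kullback–Leibler information of $F$ relative to a law on $[0,1]$ with mean at most $x$ (Honda and Takemura, 2010). No valid significance level can decay at a faster exponential rate (Bahadur, 1971).

## 4. Estimable parameters

Take $k$ independent i.i.d. samples $(\xi_{gi})_{i\le n_g}$, $g=1,\dots,k$, from laws $F=(F_1,\dots,F_k)$ on Euclidean spaces. A *bounded estimable parameter* is a functional

$$\Theta(F)=\int\psi\,dF_1^{r_1}\cdots dF_k^{r_k},$$

where the measurable kernel $\psi$ has known bounds and is symmetric in each of its $k$ groups of arguments. We rescale so that $0\le\psi\le1$.

Put $n=\min n_g$ and $r=\max r_g$, and suppose $n\ge r$. Form

$$M=\min(\lfloor n^{3/4}\rfloor,\lfloor n/r\rfloor)$$

disjoint blocks, each containing $b_g=\lfloor n_g/M\rfloor$ observations from sample $g$. Let $X_j$ be the $U$-statistic with kernel $\psi$ computed from block $j$. Define $U(x)$ and $L_p$ from $X_1,\dots,X_M$ as in Section 2.

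Let $\psi_g$ be the conditional expectation of $\psi-\Theta(F)$ given one argument from sample $g$. In asymptotic statements $F$ is fixed, $n\to\infty$ and $n_g/n\to\rho_g<\infty$. Put

$$Z_n=n^{1/2}\sum_g\frac{r_g}{n_g}\sum_i\psi_g(\xi_{gi}),\qquad \tau^2=\sum_g\frac{r_g^2}{\rho_g}\int\psi_g^2\,dF_g .$$

The kernel is *nondegenerate* at $F$ if $\tau>0$. Finally, let $P=(P_1,\dots,P_k)$ follow the posterior distribution under independent Dirichlet process priors with fixed finite parameters, which may be zero.

**THEOREM 4.1.** *Let $\Theta$ be a bounded estimable parameter, rescaled as above.*

(i) *For all sample sizes with $n\ge r$ and all $F$, relation (2.7) holds with $\mu=\Theta(F)$. If $0<\Theta(F)<1$, the conclusions of Corollary 2.4 hold as well.*

(ii) *If the kernel is nondegenerate at $F$, then*

$$\sup_{0<x<1}\big|U(x)-\Pr\{\Theta(P)\le x\mid\text{data}\}\big|\to0\quad\text{in probability,}$$

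*and $L_p=\Theta(F)+n^{-1/2}(Z_n+\tau z_p)+o_p(n^{-1/2})$ for each $p\in(0,1)$.*

**PROOF.** (i) The $X_j$ are i.i.d. on $[0,1]$ with mean $\Theta(F)$, so Section 2 applies.

(ii) Nondegeneracy implies $0<\Theta(F)<1$. Fix $t$ and put $x=\Theta(F)+tn^{-1/2}$. We show that $U(x)$ and the posterior df at $x$ both equal

$$\Phi((t-Z_n)/\tau)+o_p(1).\tag{4.1}$$

Both are nondecreasing in $t$ with values in $[0,1]$, and $Z_n$ is tight. Hence (4.1) then holds uniformly in $t$, and the two assertions follow, the second by (2.6).

*The pivot.* By Hoeffding's (1948) decomposition, $X_j-\Theta(F)$ is the sum over block $j$ of the terms $(r_g/b_g)\psi_g(\xi_{gi})$, plus an orthogonal remainder with mean zero and variance $O(M^2/n^2)$. Since $Mb_g/n_g\to1$ and $M/n\to0$,

$$\frac{n^{1/2}}M\sum_jY_j=Z_n-t+o_p(1),\qquad v_n:=M\operatorname{Var}X_1\sim\frac{\tau^2M^2}n\sim\tau^2n^{1/2}.$$

Because $|Y_j|\le1$, the variance of $\sum Y_j^2$ is at most its mean, which is asymptotic to $v_n$. Thus $\sum Y_j^2/v_n\to1$ in probability.

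The bound (3.2), for the $M$ block statistics, is at most $2\exp\{O(Mn^{-1/2})-v_n/8\}$, which tends to zero. By Theorem 3.2, $U(x)$ differs by $o_p(1)$ from $\Pr\{\sum Y_jE_j\le0\mid\text{data}\}$. By the Berry–Esseen theorem this probability equals

$$\Phi\Big(-\sum Y_j\Big/\big(\sum Y_j^2\big)^{1/2}\Big)+O\Big(\big(\sum Y_j^2\big)^{-1/2}\Big).$$

This gives (4.1) for $U(x)$.

*The posterior.* The part of $P_g$ contributed by the prior has mass $O_p(1/n)$. With an error $O_p(1/n)$ in $\Theta(P)$, we may therefore take $P_g=\sum_iw_{gi}\delta_{\xi_{gi}}$. Here the $(w_{gi})_i$ are independent uniform Dirichlet vectors, independent of the data, and $\sum_iw_{gi}^2=O_p(1/n)$.

Insert Hoeffding's decomposition of $\psi$ into $\Theta(P)$, and consider a component of total degree at least 2. Its terms with a repeated index sum to $O(\sum_{g,i}w_{gi}^2)$. By degeneracy, the sum of its other terms has second moment $O((\sum_{g,i}w_{gi}^2)^2)$ given the weights. Hence

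$$n^{1/2}\{\Theta(P)-\Theta(F)\}=Z_n+n^{1/2}\sum_gr_g\sum_i(w_{gi}-n_g^{-1})\psi_g(\xi_{gi})+o_p(1).$$

Write the weights as normalized exponential variables. Lyapunov's theorem shows that, given the data, the middle term is asymptotically $N(0,\tau^2)$. This gives (4.1) for the posterior df. □

Since $\Theta(F)+n^{-1/2}Z_n$ is the linear part of the $U$-statistic of the full data, the blocking costs nothing to first order.

Two examples are nonparametric forms of the Behrens–Fisher problem. The kernel $(1+\xi-\eta)/2$ gives exact, asymptotically efficient intervals for the difference of the means of two arbitrary laws on $[0,1]$. The kernel $1\{\xi<\eta\}+\frac12 1\{\xi=\eta\}$ does the same for the Mann–Whitney parameter of two arbitrary laws on the line. Efficiency is asserted in the nondegenerate case.

We can now say for which functionals such inference is possible. A *test* is a measurable function of the data with values in $[0,1]$.

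**COROLLARY 4.2.** *Let $\theta$ be a real functional on a class $\mathcal F$ of $k$-tuples of laws, and let $x\in R$. The following are equivalent.*

(a) *For some sample sizes and some $p\in(0,1)$ there is a test $\varphi$ such that $E_F\varphi-p$ has the sign of $\theta(F)-x$ for all $F\in\mathcal F$.*

(b) *There is an estimable parameter $\Theta$, with kernel in $[0,1]$, such that $\Theta(F)-\frac12$ has the sign of $\theta(F)-x$ for all $F\in\mathcal F$.*

(c) *For all sufficiently large sample sizes there is a randomized statistic $U$ such that $\Pr_F\{U\le p\}-p$ has the sign of $\theta(F)-x$ for all $F\in\mathcal F$ and all $p\in(0,1)$.*

*If these conditions hold and $P\in\mathcal F$ almost surely, then $U$ can be chosen so that $U-\Pr\{\theta(P)\le x\mid\text{data}\}\to0$ in probability at every $F$ at which the kernel in* (b) *is nondegenerate.*

**PROOF.** Given (a), take $\Theta(F)=(1+E_F\varphi-p)/2$. Given (b), take $U=U(\frac12)$ in Theorem 4.1, which also yields the last assertion. Given (c), take $\varphi=\Pr\{U\le p\mid\text{data}\}$. □

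Thus one exact, strictly unbiased test, however inefficient, can be upgraded to an exact pivot that matches the posterior wherever its kernel is nondegenerate. Condition (b) holds for a ratio of bounded estimable parameters with positive denominator. By Cramer's rule this includes the population least squares coefficients for bounded data with a nonsingular design moment matrix. It also holds for the unique root of an equation $\int\psi(\xi,\theta)\,dF(\xi)=0$ with $\psi$ bounded and monotone in $\theta$.

The correlation coefficient of a law on $[0,1]^2$ with nondegenerate marginals satisfies (b) at $x=0$, since it has the sign of the covariance. It fails (a) when $0<|x|<1$. To see this, let $F_t$ be the law on $\{0,1\}^2$ with marginal means $(1+\sin t)/2$ and $\frac12$ and covariance $(x\cos t)/4$. This is a probability law with correlation $x$ for $t$ near 0, and with correlation $-x$ at $t=\pi$. For any test, $E_{F_t}\varphi$ is a trigonometric polynomial in $t$. If it equals $p$ near $t=0$, then it equals $p$ at $t=\pi$.

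Finally we treat vector parameters, for which our construction is less explicit. Let $\psi$ take values in the unit ball of $R^d$, and define $Z_n$ as before. Let $\Sigma$ be the limiting covariance matrix of $Z_n$, and let $c_p$ be the upper $p$ point of $\chi^2_d$.

**THEOREM 4.3.** *Let $0<p<1$. There are tests $\varphi_n$, not depending on $F$, such that $E_F\varphi_n=p$ for all sample sizes and every $F$ with $\Theta(F)=0$. At each such $F$ for which $\Sigma$ is nonsingular,*

$$\varphi_n-1\{Z_n^\top\Sigma^{-1}Z_n>c_p\}\to0$$

*in probability, under $F$ and hence under alternatives contiguous to $F$.*

**PROOF.** For $m\ge2$ choose a smooth $\eta_m:[0,\infty)\to[0,1]$ with $E\eta_m(\chi_d^2)=p$ and with $\eta_m(q)=1\{q>c_p\}$ for $|q-c_p|\ge c_p/m$. Put $h=p+(1-1/m)(\eta_m-p)$. Then $h$ is bounded away from 0 and 1. The function

$$\omega(q)=\tfrac12q^{-d/2}e^{q/2}\int_q^\infty u^{d/2-1}e^{-u/2}\{h(u)-p\}\,du$$

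solves

$$(q-d)\omega-2q\omega'=h-p.\tag{4.2}$$

It is smooth on $[0,\infty)$, because the integral over $(0,\infty)$ vanishes and $h$ is constant near 0. For large $q$ it is a constant multiple of $q^{-1}\int_0^\infty(1+v/q)^{d/2-1}e^{-v/2}dv$. Therefore $\omega^{(j)}(q)=O((1+q)^{-1-j})$. It follows that

$$w(t,\Lambda)=\omega(t^\top\Lambda^{-1}t)\,\Lambda^{-1}t$$

is bounded, together with its first two derivatives, for $t\in R^d$ and $\frac12I\le\Lambda\le I$.

Let $\kappa:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $\lambda\ge4$ put

$$g(T,\Omega)=\kappa(\lambda\operatorname{tr}\Omega^{-1})\,w(T,\Omega)$$

when $\Omega$ is positive definite, and $g=0$ otherwise. This function is bounded. Let $Y_1,\dots,Y_M$ now be the vector block $U$-statistics, and put $T=\sum Y_j$ and $\Omega=\sum Y_jY_j^\top$. Define

$$\varphi=p+\sum_jY_j^\top g(T-Y_j,\ \Omega-Y_jY_j^\top).$$

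If $\Theta(F)=0$, then $E_F\varphi=p$, as in Theorem 2.3. We claim that, uniformly over all data and all $M$,

$$\varphi=p+\kappa(\lambda\operatorname{tr}\Omega^{-1})\{h(T^\top\Omega^{-1}T)-p\}+O(\lambda^{-1/2}),\tag{4.3}$$

where the middle term is read as 0 for singular $\Omega$, and the implied constant may depend on $m$.

Unless $\Omega\ge(\lambda/2)I$, every factor $\kappa$ vanishes and (4.3) is trivial. So assume $\Omega\ge(\lambda/2)I$, and put $y_j=\Omega^{-1/2}Y_j$ and $t=\sum y_j$. Then

$$\sum y_jy_j^\top=I,\qquad |y_j|^2\le2/\lambda\le\tfrac12,\qquad \sum|y_j|^3\le d(2/\lambda)^{1/2}.$$

We have $(1-|y_j|^2)\Omega\le\Omega-Y_jY_j^\top\le\Omega$, and $u\kappa'(u)$ is bounded. So removing $Y_j$ changes the factor $\kappa$ by $O(|y_j|^2)$. The rest of the $j$th summand is

$$y_j^\top w(t-y_j,\ I-y_jy_j^\top)=y_j^\top w(t,I)-y_j^\top\nabla_tw(t,I)\,y_j+O(|y_j|^3).$$

The two main terms sum over $j$ to $t^\top w(t,I)-\operatorname{div}_t w(t,I)$. By (4.2) this equals $h(|t|^2)-p$, which proves (4.3).

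By (4.3) we can choose $\lambda=\lambda_m$ so large that $0\le\varphi\le1$ for all data and the error in (4.3) is at most $1/m$. Let $m=m_n\to\infty$ so slowly that $\lambda_{m_n}\le n^{1/4}$, and let $\varphi_n$ be the resulting test. For the finitely many $n$ at which this is impossible, or $n<r$, put $\varphi_n=p$.

Suppose $\Theta(F)=0$ and $\Sigma$ is nonsingular. The estimates in the proof of Theorem 4.1 give

$$n^{1/2}T/M=Z_n+o_p(1),\qquad n\Omega/M^2=\Sigma+o_p(1).$$

Hence $\lambda_{m_n}\operatorname{tr}\Omega^{-1}=O_p(n^{-1/4})$ and $T^\top\Omega^{-1}T=Z_n^\top\Sigma^{-1}Z_n+o_p(1)$. The last quantity has the continuous limit law $\chi^2_d$, so (4.3) gives the assertion. □
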